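\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\barom}{\overline{\Omega}}
\newcommand{\Dom}{\partial\Omega}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The $\infty$-eigenvalue problem and the high ridge]{The $\infty$-eigenvalue problem and\\ a Sard property of the high ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf ABSTRACT.}
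A limit $u_\infty$ of first eigenfunctions of the $p$-Laplacian, as $p\to\infty$, can attain its maximum only on the high ridge, the set of centres of the largest balls inscribed in the domain. We ask whether it attains its maximum on the whole high ridge when this set is connected. The answer is yes for all domains in dimension $N\le3$, and for $C^\infty$ domains in all dimensions. For every $N\ge4$ and $\alpha\in(0,1)$ there is a $C^{2N-5,\alpha}$ domain whose high ridge is an arc and in which every $u_\infty$ is maximal at one endpoint only. This regularity is optimal among domains whose largest balls do not osculate the boundary. We also characterize, through an Agmon distance, the $C^2$ domains in which all $\infty$-ground states are maximal on the whole high ridge.

\noindent{\bf AMS (MOS) Subject Classification.} 35P30, 35J94, 35J92, 49L25.\par}

\section{INTRODUCTION}

Let $\Omega$ be a bounded connected open subset of $\R^N$, $N\ge2$. The first eigenvalue of the $p$-Laplacian is the number $\lambda_p$ for which
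\begin{equation*}
\left\{\begin{array}{ll}
-\Delta_pu:=-{\rm div}(|\nabla u|^{p-2}\nabla u)=\lambda_p u^{p-1}&\mbox{in }\Omega,\\
u=0&\mbox{on }\Dom
\end{array}\right.
\end{equation*}
has a positive solution. We write $u_p$ for the one with $\|u_p\|_p=1$. Let $d=\dist(\cdot,\R^N\setminus\Omega)$ and $R_1=\max d$. The set $M=\argmax d$ is called the high ridge of $\Omega$.

Juutinen, Lindqvist and Manfredi \cite{JLM} showed that $\lambda_p^{1/p}\to\Lambda_\infty=1/R_1$, and that the uniform cluster points $u_\infty$ of $(u_p)_p$ are positive viscosity solutions of
\begin{equation}\label{eq}
\min\{|\nabla u|-\Lambda_\infty u,\,-\Delta_\infty u\}=0\quad\mbox{in }\Omega,
\end{equation}
where $\Delta_\infty u=\nabla^2u\,\nabla u\cdot\nabla u$. A positive solution of \eqref{eq} which is continuous on $\barom$ and vanishes on $\Dom$ will be called a ground state. Champion, De Pascale and Jimenez \cite{CDJ} related this limit to optimal transportation (see also \cite{BK}). They proved that the measures $f_p=u_p^{p-1}dx$ converge, along a further subsequence, to a probability measure $f_\infty$ with
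\begin{equation}\label{incl}
\spt f_\infty\subset\argmax u_\infty\subset M,
\end{equation}
and they left open whether the second inclusion is an equality \cite[Remark 5.2]{CDJ}.

Equality holds in convex domains by a theorem of Yu \cite[Theorem 2.4]{Yu} (see also \cite{LL}). We also regard as due to Yu the case in which the points of $M$ can be joined by Lipschitz curves in $M$. When $M$ has several components, these compete with one another and there is little reason to expect equality (see Remark \ref{two}). The dumbbell in which Hynd, Smart and Yu \cite{HSY} found non-proportional ground states is a domain of this kind. So we ask:
\begin{center}
\emph{if $M$ is connected, is $\argmax u_\infty=M$?}
\end{center}

The answer depends on the dimension. It is positive for $N\le3$ with no assumption on $\Dom$, and it is positive for all $N$ if $\Dom$ is $C^\infty$. If no ball of radius $R_1$ in $\Omega$ osculates $\Dom$, then $C^{2N-4}$ regularity is enough. These statements hold for every ground state (Theorem \ref{sard}). On the other hand, for all $N\ge4$ and $\alpha\in(0,1)$ the answer is negative in a $C^{2N-5,\alpha}$ domain which satisfies the same non-osculation condition. There $M$ is an arc, and every limit $u_\infty$ attains its maximum at one endpoint only (Theorem \ref{example}).

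The positive results come from an estimate of the oscillation of ground states on $M$ in terms of the degenerate length element $\sqrt{R_1^2-d^2}\,|dx|$, an analogue of the Agmon metric of a Schr\"odinger operator. In $C^2$ domains this estimate is sharp up to a constant. It therefore gives a geometric condition which is necessary and sufficient for all ground states to be maximal on the whole of $M$ (Corollary \ref{criterion}).

We were guided by weak KAM theory, with $M$ in the role of the Aubry set. Sard theorems for the Mather quotient are proved in \cite{Ma1,So,FFR}, and counterexamples in the spirit of Whitney \cite{Wh} are given in \cite{Ma2}. Those results concern first order equations and do not apply to \eqref{eq} or to $u_p$. We take from \cite{FFR} the use of a lemma of Ferry \cite{Fe} in low dimension, and from Yomdin \cite{Yo} the idea of replacing smooth data by Taylor polynomials.

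Section \S2 collects the tools. In section \S3 we compare the values of ground states on $M$ with the Agmon distance, and in section \S4 we deduce the positive answers. Section \S5 contains the counterexample, which requires a barrier for $u_p$ at finite $p$.

\section{DEFINITIONS AND PRELIMINARY RESULTS}

After a dilation we may assume that $R_1=\Lambda_\infty=1$, and we do so from now on. Subsolutions and supersolutions of \eqref{eq} are meant in the viscosity sense.

\subsection*{Ground states}

Let $v\in C(\barom)$ be a nonnegative supersolution of \eqref{eq}. In particular $-\Delta_\infty v\ge0$, so $v$ enjoys comparison with cones from below \cite{CEG}. This gives
\begin{equation}\label{cone}
v(y)\ge v(x)\Big(1-\frac{|x-y|}{d(x)}\Big)\qquad\mbox{for }x\in\Omega,\ y\in\barom,
\end{equation}
and so $v$ is either zero or positive throughout $\Omega$. For $0<r<d(x)$ set
\[
S(x,r)=\frac1r\Big(v(x)-\min_{\partial B(x,r)}v\Big).
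\]
We recall from \cite{CEG} that $S(x,r)$ is nondecreasing in $r$ and that, if the minimum is attained at $q$,
\begin{equation}\label{slope}
S(q,r')\ge S(x,r)\qquad\mbox{for }0<r'<d(x)-r.
\end{equation}
The next two facts are standard.

\begin{lemma}\label{basic}
A ground state $u$ satisfies $S(x,r)\ge u(x)$ and $u\le\|u\|_\infty d$. In particular $\argmax u\subset M$.
\end{lemma}

\begin{proof}
Let $0<A<\min_{\overline B(x,r)}u$ and $\eta>0$. Since $|\nabla u|\ge u$ in the viscosity sense, $u+A\sqrt{|\cdot-x|^2+\eta^2}$ has no local minimum in $B(x,r)$. Letting $\eta\to0$ gives $S(x,r)\ge A$. The first claim follows by the monotonicity in $r$.

Let $y\in\Dom$, and let $G$ be smooth with $G(0)=0$, $G'>\|u\|_\infty$ and $G''<0$ on $[0,\diam\Omega]$. As $u$ is a subsolution, $u-G(|\cdot-y|)$ has no interior maximum, so it is nonpositive. Now let $G(t)$ tend to $\|u\|_\infty t$ and minimize in $y$.
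\end{proof}

\subsection*{An Agmon distance}

\begin{definition}
Let $\omega=1-d^2$, so that $0\le\omega\le1$ and $M=\{\omega=0\}$. For $x,y\in\R^N$ we set
\[
\rho(x,y)=\inf\int_0^1\sqrt{\omega(\gamma)}\,|\dot\gamma|\,dt,
\]
the infimum being taken over the Lipschitz curves $\gamma$ in $\R^N$ from $x$ to $y$.
\end{definition}

Then $\rho$ is a pseudo-distance and $\rho(x,y)\le|x-y|$.

\begin{lemma}\label{geom}
For each $z\in\R^N$ the function $\omega+|\cdot-z|^2$ is convex, and
\begin{equation}\label{quad}
\rho(x,y)\le\omega(x)+\omega(y)+|x-y|^2 .
\end{equation}
The set $M$ is a finite union of Lipschitz images of compact subsets of $\R^{N-1}$.
\end{lemma}

\begin{proof}
The function $\omega(x)+|x-z|^2=\sup_{y\notin\Omega}(1+|x-z|^2-|x-y|^2)$ is a supremum of affine functions. Taking $z=(x+y)/2$ we find $\omega\le\omega(x)+\omega(y)+|x-y|^2/4$ on $[x,y]$. Since $2|x-y|\sqrt\omega\le|x-y|^2+\omega$, this gives \eqref{quad}.

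For $x\in M$ choose a unit vector $\theta_x$ with $x+\theta_x\notin\Omega$. If $x'\in M$ then $|x+\theta_x-x'|\ge1$, that is, $2\theta_x\cdot(x'-x)\le|x-x'|^2$. Split $M$ into finitely many sets of diameter at most $1/2$, on each of which $|\theta_x-e|\le1/4$ for some fixed unit vector $e$. On the closure of such a set $|e\cdot(x-x')|\le|x-x'|/2$, so the projection onto $e^\perp$ has a Lipschitz inverse.
\end{proof}

\subsection*{Curves in semialgebraic sets}

Let $Z\subset\R^m$ be the zero set of a polynomial of degree at most $k$, where $k\ge1$. We shall use two known bounds. The set $Z$ has at most $C_mk^{m-1}$ connected components \cite{Mi}. A component contained in a ball of radius $r$ has geodesic diameter at most $C_mk^{m-1}r$ \cite{DK}.

\begin{lemma}\label{alg}
Let $B\subset\R^N$ be an open ball of radius $r$ and $Q\not\equiv0$ a polynomial of degree at most $k$. Let $U\subset B$ be open, with $Q=0$ on $B\cap\partial U$. Then $U$ has at most $Ck^N$ components, and each has geodesic diameter at most $Ck^{2N}r$, where $C=C(N)$.
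\end{lemma}

\begin{proof}
We may assume that $B$ is the unit ball and $|Q|\le1$ on $B$. Let $P=Q^2(1-|x|^2)$, and call cells the components of $\{P>0\}=B\setminus\{Q=0\}$. This set is the projection of $\{t^2P(x)=1\}\subset\R^{N+1}$, so there are at most $Ck^N$ cells. For small $\eta>0$, a path in a cell lifts to the set $\{t^2=P(x)-\eta\}\subset B\times[-1,1]$. Its endpoints can therefore be joined in the cell by a curve of length at most $Ck^N$.

A cell which meets $U$ is contained in $U$. Hence each component $U'$ of $U$ is covered by the relative closures of the cells it contains. Since $U'$ is open, two points of one such closure can be joined in $U'$ with length at most $Ck^N$. Since $U'$ is connected, any two of its points are linked by a chain of distinct closures in which consecutive ones intersect.
\end{proof}

\section{THE VALUES OF A GROUND STATE ON THE HIGH RIDGE}

\subsection*{An estimate valid in every domain}

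\begin{theorem}\label{agmon}
There is an absolute constant $C_0$ such that every ground state $u$ satisfies
\[
|u(x)-u(y)|\le C_0\|u\|_\infty\,\rho(x,y)\qquad\mbox{for all }x,y\in M.
\]
\end{theorem}

We extend $u$ by zero outside $\Omega$. The proof rests on a three point inequality, which comes from the fact that a steepest descent path starting near $M$ is almost straight.

\begin{lemma}\label{three}
If $|\xi|^2\le\eps$ and $\omega\le\eps$ at the points $z$, $z+\xi$ and $z-\xi$, then
\[
u(z+\xi)-u(z)\le26\,\eps\,\|u\|_\infty .
\]
\end{lemma}

\begin{proof}
We may assume $0<\eps<1/26$. Then $d\ge1-\eps$ at the three points. We normalize $u(z)=1$, and \eqref{cone} gives $u(z-\xi)\ge1/2$. By Lemma \ref{basic} and \eqref{slope} there are unit vectors $\theta,\theta'$ such that the points
\[
q_1=z+\tfrac12\theta,\qquad q_2=q_1+(\tfrac12-2\eps)\theta'
\]
satisfy $u(q_1)\le1/2$ and $u(q_2)\le2\eps$. Applying \eqref{cone} with $y=q_2$, first at $z$ and then at $z-\xi$, we get
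\[
|q_2-z|\ge1-3\eps,\qquad|q_2-z+\xi|\ge1-5\eps .
\]
Let $m=(\theta+\theta')/2=q_2-z+2\eps\theta'$. Then $1-5\eps\le|m|\le1$ and $|m+\xi|\ge1-7\eps$. Consequently
\[
|\theta-m|^2=1-|m|^2\le10\eps,\qquad 2m\cdot\xi\ge-15\eps,
\]
and so $\theta\cdot\xi\ge-11\eps$. It follows that $|q_1-z-\xi|^2\le\frac14+12\eps\le(\frac12+12\eps)^2$. Now \eqref{cone} at $z+\xi$ gives
\[
\frac12\ge u(q_1)\ge u(z+\xi)\Big(1-\frac{1/2+12\eps}{1-\eps}\Big)\ge u(z+\xi)\Big(\frac12-13\eps\Big).
\]
Thus $u(z)\ge(1-26\eps)u(z+\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{agmon}]
Take a curve from $x$ to $y$, run it with speed $\sqrt{\omega+\eta}$ for a small $\eta>0$, and extend it by constants. Since $\omega(x)=\omega(y)=0$, we obtain in this way Lipschitz curves $\gamma:\R\to\R^N$ whose action
\[
\mathcal A=\int_\R\big(|\dot\gamma|^2+\omega(\gamma)\big)\,dt
\]
exceeds $2\rho(x,y)$ by as little as we wish.

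We apply Lemma \ref{three} to averages of $\gamma$. For $k\in\mathbb Z$ let
\[
w_k(t)=\tfrac12e^{-|t-k/2|},\qquad z_k=\int\gamma\,w_k\,dt,\qquad
\eps_k=2\int\big(\omega(\gamma)+|\gamma-z_k|^2\big)w_k\,dt .
\]
The functions $w_k$, $w_{k+1}$ and $2w_k-w_{k+1}$ are probability densities bounded by $2w_k$. By Lemma \ref{geom} and Jensen's inequality, $\omega+|\cdot-z_k|^2\le\eps_k$ at the points $z_k$, $z_{k+1}$ and $2z_k-z_{k+1}$. Hence
\[
u(z_{k+1})-u(z_k)\le26\,\eps_k\|u\|_\infty .
\]
An integration by parts on each side of $k/2$ and the Cauchy--Schwarz inequality give
\[
\int|\gamma-z_k|^2w_k\,dt\le\int|\gamma-\gamma(k/2)|^2w_k\,dt\le4\int|\dot\gamma|^2w_k\,dt .
\]
As $\sum_kw_k\le3$, we obtain $\sum_k\eps_k\le24\mathcal A$. Finally $z_k\to x$ as $k\to-\infty$ and $z_k\to y$ as $k\to+\infty$. Summing over $k$, and exchanging $x$ and $y$, proves the theorem with $C_0=26\cdot48$.
\end{proof}

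\subsection*{The converse in regular domains}

\begin{theorem}\label{converse}
Let $\Omega$ be of class $C^2$. There is $c=c(\Omega)>0$ such that, whenever $g:M\to\R$ satisfies $|g(x)-g(y)|\le c\,\rho(x,y)$ for all $x,y\in M$, some ground state equals $e^g$ on $M$.
\end{theorem}

\begin{proof}
Write $c=\eps/4$ and $g=\eps G$, where $\eps$ will be chosen small. Below, $C$ depends only on $\Omega$.

\emph{Step 1: an extension of $G$.} Extend $G$ to $\R^N$ by $G(X)=\min_{a\in M}\{G(a)+\frac14\rho(a,X)\}$. It remains $\frac14$-Lipschitz for $\rho$. Set
\[
\psi(X)=\min_{a\in\R^N}\big\{G(a)+\omega(a)+|X-a|^2\big\}.
\]
If $a$ is a minimizer and $b$ is any point, \eqref{quad} gives
\[
\omega(a)+|X-a|^2\le\omega(b)+|X-b|^2+\tfrac14\big(\omega(a)+\omega(b)\big)+\tfrac12\big(|X-a|^2+|X-b|^2\big).
\]
So $|X-a|\le2(\sqrt{\omega(b)}+|X-b|)$. Taking $b=X$ shows that $\psi=G$ on $M$. The function $\psi$ is semiconcave, and $\nabla\psi(X)=2(X-a)$ wherever it is differentiable. Therefore $\psi$ is $4$-Lipschitz, and for all $b$ and $t$
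\begin{equation}\label{liploc}
\psi\mbox{ is }4\big(\sqrt{\omega(b)}+t\big)\mbox{-Lipschitz on }\overline B(b,t).
\end{equation}

\emph{Step 2: a supersolution.} Let $\nu$ be the inner unit normal. The map $X(y)=y+\nu(y)$ is Lipschitz on $\Dom$. Define
\[
v(x)=\min_{y\in\Dom}e^{\eps\psi(X(y))}|x-y| .
\]
We claim that, for small $\eps$, every minimizer $y$ for a point $x\in\Omega$ satisfies $r:=|x-y|\le1$.

Suppose that $r>1$. Write $d=d(x)$, $\omega=\omega(x)$, and let $y_0$ be a point of $\Dom$ nearest to $x$. Minimality gives
\begin{equation}\label{logr}
\log(r/d)\le\eps\big(\psi(X(y_0))-\psi(X(y))\big).
\end{equation}
In particular $r-d\le C\eps$ and $r\le2$. Let $\theta=(x-y)/r$ and $t=|X(y)-x|$. Varying $y$ along $\Dom$ and using the two Lipschitz bounds on $\psi$, we see that the component of $\theta$ tangent to $\Dom$ has length at most $C\eps\min\{1,\sqrt\omega+t\}$.

Let $r_0\le1/2$ be a uniform radius of exterior tangent balls. If $\theta$ were close to $-\nu(y)$, then $y+r_0\theta\notin\Omega$ and $d\le r-r_0$, which is false for small $\eps$. So $\theta$ is close to $\nu(y)$, and
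\[
t=|\nu(y)-r\theta|\le r-1+C\eps(\sqrt\omega+t).
\]
For small $\eps$ this yields $t\le T:=2(r-1)+\sqrt\omega$. We also have $|X(y_0)-x|=1-d\le T$ and $T^2\le8(r-1)+4(1-d)\le8(r-d)$. By \eqref{logr} and \eqref{liploc} with $b=x$,
\[
\tfrac12(r-d)\le\log(r/d)\le16\,\eps T^2\le128\,\eps(r-d).
\]
This is impossible for small $\eps$, and the claim follows.

Thus at each $x\in\Omega$ the function $v$ is touched from above by a cone $A|\cdot-y|$ with $y\in\Dom$ and $A\ge v(x)$. The cone is smooth and $\infty$-harmonic near $x$, so $v$ is a supersolution of \eqref{eq}. If $x\in M$, the claim forces $y$ to be a nearest boundary point. Then $X(y)=x$ and $v(x)=e^{g(x)}$.

\emph{Step 3: a solution.} The function $\underline u(x)=\max_{a\in M}v(a)(1-|x-a|)_+$ is a subsolution, being a maximum of subsolutions. By \eqref{cone} we have $\underline u\le v$, with equality on $M\cup\Dom$. We conclude by Perron's method \cite[\S4]{CIL}. Let $u$ be the infimum of the continuous supersolutions lying between $\underline u$ and $v$. They are locally equi-Lipschitz by \eqref{cone}, so $u$ is a continuous supersolution.

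Suppose that a test function $\varphi$ touching $u$ strictly from above at $x$ violates the subsolution inequality. Then $u(x)>\underline u(x)$. Replacing $u$ near $x$ by $\min\{u,\varphi-\eta\}$, with $\eta>0$ small, contradicts the minimality of $u$. So $u$ is a ground state, and $u=e^g$ on $M$.
\end{proof}

\begin{corollary}\label{criterion}
Let $\Omega$ be of class $C^2$. Then $\argmax u=M$ for all ground states $u$ if and only if $\rho$ vanishes on $M\times M$. If this fails, and in particular if $M$ is disconnected, there are non-proportional ground states.
\end{corollary}

\begin{proof}
The condition is sufficient by Lemma \ref{basic} and Theorem \ref{agmon}. If $\rho(x_0,\cdot)\not\equiv0$ on $M$ for some $x_0\in M$, apply Theorem \ref{converse} to $g=0$ and to $g=c\rho(x_0,\cdot)$. If $M$ splits into two disjoint nonempty compact sets, every curve between them crosses a fixed layer on which $\omega$ has a positive lower bound, so $\rho$ does not vanish on $M\times M$.
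\end{proof}

\section{CONNECTED HIGH RIDGES}

We orient $\Dom$ so that balls have positive curvature. At a point where a unit ball contained in $\Omega$ touches a $C^2$ boundary, the principal curvatures are at most $1$. The non-osculation condition mentioned in the introduction is
\begin{equation}\tag{H}
\mbox{at every such point, all the principal curvatures of $\Dom$ are less than $1$.}
\end{equation}

\begin{theorem}\label{sard}
Assume one of the following:
\begin{enumerate}
\item $N\le3$;
\item $N\ge4$, $\Omega$ is of class $C^{2N-4}$ and {\rm(H)} holds;
\item $\Omega$ is of class $C^k$ for some $k>4N(N-1)$.
\end{enumerate}
Then every ground state $u$ is constant on each connected component of $M$. If $M$ is connected, $\argmax u=M$.
\end{theorem}

\begin{proof}
Let $K$ be a component of $M$ and $x,y\in K$. By Theorem \ref{agmon} and Lemma \ref{basic} it suffices to show that $\rho(x,y)=0$.

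\emph{Case (1).} The function $\rho(x,\cdot)$ maps $K$ onto an interval, so it is enough to prove that it maps $M$ onto a null set. By Lemma \ref{geom} this reduces to the following case of Ferry's lemma \cite{Fe,FFR}: if $E\subset\R^2$ is compact and $g:E\to\R$ satisfies $|g(a)-g(b)|\le C|a-b|^2$, then $g(E)$ is null.

We recall the argument, writing $|\cdot|$ also for outer measure. If $|g(a)-g(b)|\le\eps|a-b|^2$ for all $a,b\in E'\subset E$ closer than some fixed distance, a covering by small squares gives $|g(E')|\le2\eps|E'|$. In particular null sets have null images. Let $a$ be a density point of $E$ and $j\ge1$. For $b\in E$ close to $a$, each point $a+i(b-a)/j$, $0<i<j$, lies within $|b-a|/j$ of $E$. The resulting chain gives $|g(a)-g(b)|\le9C|a-b|^2/j$. So the set of density points is an increasing union of sets $E'$ with $\eps=9C/j$. Hence $|g(E)|\le18C|E|/j$ for every $j$.

\emph{Case (2).} Let $k=2N-4$ and $x_0\in M$. By (H), the boundary points nearest to $x_0$ are nondegenerate minima of $|x_0-\cdot|^2$ on $\Dom$, so there are finitely many. By the implicit function theorem, near $x_0$ we have $d=\min_id_i$, where $d_i(z)=|z-y_i(z)|$ and the local minimizers $y_i$ are of class $C^{k-1}$. Since $\nabla d_i=(z-y_i)/d_i$, each $d_i$ is of class $C^k$. Finitely many such neighborhoods cover $M$.

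For small $\ell$, Lemma \ref{geom} allows us to cover $M$ by $O(\ell^{1-N})$ open balls $B_j$ of radius $\ell$ centred on $M$. On $B_j$, the function $d$ is the minimum of a bounded number of functions $d_i$. These differ from their Taylor polynomials $P_{ij}$ of degree $k$ by less than some $\eps=o(\ell^k)$, uniformly in $j$. The open sets
\[
U_j=\{z\in B_j:\ P_{ij}(z)>1-\eps\mbox{ for all }i\}
\]
cover $M$, and $\omega\le4\eps$ on them. Apply Lemma \ref{alg} with $Q=\prod_i(P_{ij}-1+\eps)$. It shows that the geodesic diameters of all the components of all the $U_j$ add up to $O(\ell^{2-N})$. Since $K$ is connected, $x$ and $y$ are linked by a chain of distinct components in which consecutive ones intersect. Therefore
\[
\rho(x,y)\le C\sqrt\eps\,\ell^{2-N}=o(\ell^{k/2+2-N})=o(1)\qquad\mbox{as }\ell\to0 .
\]

\emph{Case (3).} Cover $\Dom$ by $O(\ell^{1-N})$ pieces which are graphs over closed $(N-1)$-dimensional balls of radius $\ell$. Replace each piece by the graph $\Sigma_i$ of its Taylor polynomial of degree $k-1$. The Hausdorff distance between $\Sigma=\bigcup_i\Sigma_i$ and $\Dom$ is less than $\eps=C\ell^k$. Fix an open ball $B\supset\barom$ and let
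\[
U=\{z\in B:\ \dist(z,\Sigma)>1-\eps\}\supset M .
\]
For small $\ell$ the component of $U$ containing $K$ does not meet $\Dom$, so $\omega\le4\eps$ on it.

By the Tarski--Seidenberg theorem, each set $\{\dist(\cdot,\Sigma_i)=1-\eps\}$ is described by sign conditions on polynomials whose number and degrees are bounded in terms of $N$ and $k$. It has empty interior, so it lies in the zero set of the product of the nonzero ones. These sets cover $B\cap\partial U$. Thus Lemma \ref{alg} applies with a polynomial of degree $O(\ell^{1-N})$, and
\[
\rho(x,y)\le C\ell^{\,k/2-2N(N-1)}\to0\qquad\mbox{as }\ell\to0.\qedhere
\]
\end{proof}

\section{THE LIMIT AS $p\to\infty$ ALONG A WHITNEY ARC}

We now show that the dimension in case (1) and the regularity in case (2) of Theorem \ref{sard} are optimal, even if one considers only limits of $u_p$.

\begin{theorem}\label{example}
Let $N\ge4$ and $0<\alpha<1$. There is a domain $\Omega\subset\R^N$ of class $C^{2N-5,\alpha}$, homeomorphic to a ball and satisfying {\rm(H)}, such that:
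\begin{enumerate}
\item $M$ is a Jordan arc with one endpoint at the origin;
\item $\argmax u_\infty=\{0\}$ for every cluster point $u_\infty$ of $(u_p)_p$;
\item the whole family $(f_p)_p$ converges weakly$^*$ to the Dirac mass at $0$.
\end{enumerate}
\end{theorem}

The domain will lie in a slab and will be flatter above the origin than above the rest of the arc. This makes $\lambda_p$ so close to the eigenvalue of the slab that, away from the origin, the equation of $u_p$ has a positive supersolution which decreases along the arc at a rate independent of $p$.

\subsection*{The domain}

Let $n=N-1$ and write the points of $\R^N$ as $(x,z)\in\R^n\times\R$. Fix $D>2$ and set $s=2D-2$. Let $\Gamma$ be a compact subset of the closed unit ball of $\R^n$ with $0\in\Gamma$, and let $\delta=\dist(\cdot,\Gamma)$. We make two assumptions:
\begin{itemize}
\item[(A1)] there is $g:\Gamma\to\R$ with $g(0)=0$, $g>0$ on $\Gamma\setminus\{0\}$ and $|g(a)-g(a')|\le C|a-a'|^D$;
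\item[(A2)] there is $\theta\in(0,1)$ such that each cube of side $\ell\le1$ in $\R^n$ contains a point where $\delta\ge2\theta\ell$.
\end{itemize}

We use two standard constructions in $\R^N\setminus(\Gamma\times\{0\})$, see \cite[Chapter VI]{St}. The first is a regularized distance: a smooth function $\tilde\delta(x,z)$, comparable to $\delta(x)+|z|$, with $|\nabla^j\tilde\delta|\le C_j\tilde\delta^{1-j}$. We extend it by zero and, using a cut-off, arrange that $\tilde\delta(x,z)=|(x,z)|$ when $|(x,z)|\ge3$. The second is the Whitney extension $F=\sum_ig(a_i)\varphi_i$, where $(\varphi_i)$ is the partition of unity associated with the Whitney cubes and $(a_i,0)$ is a point of $\Gamma\times\{0\}$ nearest to the $i$-th cube. By (A1),
\begin{equation}\label{whitney}
|F(x,z)-g(a)|\le C(|x-a|+|z|)^D\quad(a\in\Gamma),\qquad|\nabla^jF|\le C\tilde\delta^{D-j}\quad(j=1,2).
\end{equation}

For $\kappa>0$ we define
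\begin{equation}\label{domain}
V(x)=\kappa|x|^2\tilde\delta(x,0)^s,\qquad\Omega=\{(x,z):\ z^2+V(x)<1\},\qquad h=\sqrt{1-V}.
\end{equation}
Since $\delta(x)\le|x|$, we have $V\le C\kappa|x|^{2D}$ and $|\nabla V|\le C\kappa|x|^{2D-1}$. Let $L=2D+6$. We fix $\kappa$ so small that
\begin{equation}\label{kappa}
\begin{gathered}
V\le\tfrac12\quad\mbox{and}\quad|\nabla h|\le L^{-1}(|x|/L)^D\qquad\mbox{for }|x|\le L,\\
V(x)\le\tfrac12|x-a|^2\qquad\mbox{for }a\in\Gamma,\ |x-a|\le1 .
\end{gathered}
\end{equation}

Write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, so that $k\ge2$. On bounded sets $|\nabla^jV|\le C_j\delta^{s-j}$ off $\Gamma$. Hence $V$ is locally $C^{k,\alpha}$, and its derivatives up to order $k$ vanish on $\Gamma$. As $V=\kappa|x|^{2D}$ for $|x|\ge3$, the set $\{V<1\}$ is a ball and $1$ is a regular value of $z^2+V$. So $\Omega$ is a $C^{k,\alpha}$ domain homeomorphic to a ball.

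In $\Omega$ we have $d(x,z)\le h(x)-|z|$, which is less than $1$ off $\Gamma\times\{0\}$. For $a\in\Gamma$, \eqref{kappa} shows that the unit ball centred at $(a,0)$ lies in $\Omega$ and touches $\Dom$ only at $(a,\pm1)$, where all curvatures vanish. Thus
\[
R_1=1,\qquad M=\Gamma\times\{0\},\qquad\mbox{and (H) holds.}
\]

\begin{proposition}\label{decay}
Under {\rm(A1)} and {\rm(A2)}, the first eigenfunctions of the domain \eqref{domain} satisfy
\[
\limsup_{p\to\infty}u_p(a,0)<1\qquad\mbox{for every }a\in\Gamma\setminus\{0\}.
\]
\end{proposition}

The proof needs three lemmas. From now on $p$ is large and
\[
\ell=p^{-1/D},\qquad\mbox{so that}\qquad\ell^s=p^{-2+2/D}.
\]

\subsection*{Two estimates on the first eigenpair}

Let $\beta_p=(p-1)\big(\frac{\pi/p}{\sin(\pi/p)}\big)^p$ be the first eigenvalue of the $p$-Laplacian on $(-1,1)$, and let $\phi$ be the eigenfunction with $\phi'(-1)=1$. It is even and concave, and
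\[
|\phi'|^p+\frac{\beta_p}{p-1}\phi^p=1 .
\]
Hence $|\phi'|\le1$, $0\le\phi\le1$ and $\|\phi'\|_p^p=2(p-1)/p\ge1$. Set $T_p=(\beta_p/\lambda_p)^{1/p}$. Since $\Omega\subset\{|z|<1\}$, we have $T_p\le1$.

\begin{lemma}\label{eigen}
As $p\to\infty$, $\lambda_p/\beta_p\to1$ and $1-T_p=o(\ell^s)$.
\end{lemma}

\begin{proof}
Let $m=D+1$, $t=|x|/L$ and $A(x)=(1-t^m)_+$. We test the Rayleigh quotient with $v=A(x)h(x)\phi(z/h(x))$. For $t<1$ we have $v_z=A\phi'$ and, by \eqref{kappa},
\[
|\nabla_xv|\le|\nabla A|+2|\nabla h|\le\tfrac12t^D .
\]
So $|\nabla v|^2\le A^2\phi'^2+\frac14t^{2D}\le1-\frac34t^m$. For $p\ge4$ the mean value theorem gives
\[
|\nabla v|^p\le A^p|\phi'|^p+p\,t^{2D}e^{-pt^m/8}.
\]
Put
\[
I=\int_{\R^n}A^p\,dx\ge c\,p^{-n/m},\qquad J=p\int_{\R^n}t^{2D}e^{-pt^m/8}\,dx\le Cp^{1-(2D+n)/m}.
\]
Using $h^{p+1}\ge1-pV\ge1-Cp\,t^{2D}$ we find
\[
\int_\Omega|\nabla v|^p\le\|\phi'\|_p^p\,(I+2J),\qquad
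\int_\Omega v^p=\|\phi\|_p^p\int A^ph^{p+1}dx\ge\|\phi\|_p^p\,(I-CJ).
\]
Since $J/I\le Cp^{-1+2/m}\to0$, we get $1\le\lambda_p/\beta_p\le1+Cp^{-1+2/m}$. Thus $1-T_p\le Cp^{-2+2/m}$, which is $o(\ell^s)$ because $m>D$.
\end{proof}

\begin{lemma}\label{bdry}
There are constants $K_p\to1$ such that $u_p\le K_p\,d$ in $\Omega$.
\end{lemma}

\begin{proof}
Let $r_0$ be a uniform radius of exterior tangent balls, $R=r_0+\diam\Omega+1$ and $k_p=\lambda_p\|u_p\|_\infty^{p-1}$. Define $G$ on $[r_0,R]$ by
\[
G(r_0)=0,\qquad G'(t)=\Big(k_p\frac{R^N-t^N}{Nt^{N-1}}\Big)^{1/(p-1)} .
\]
If $B(y,r_0)$ is an exterior tangent ball, then $-\Delta_pG(|\cdot-y|)=k_p\ge-\Delta_pu_p$ in $\Omega$. The weak comparison principle gives $u_p\le G(|\cdot-y|)$. Choosing the ball at a nearest boundary point, we obtain $u_p\le G'(r_0)\,d$. Finally $\|u_p\|_\infty\to1$ by \cite[Lemma 3.1]{CDJ}, so $G'(r_0)\to1$.
\end{proof}

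\subsection*{A barrier}

The profile across the slab will be $\Phi(t)=T_p\,\phi(t/T_p-1)$, $0\le t\le T_p$. It is increasing and smooth on $(0,T_p)$, with $\Phi(0)=\Phi'(T_p)=0$ and
\begin{equation}\label{ode}
-\Phi''=\frac{\lambda_p}{p-1}\Phi^{p-1}(\Phi')^{2-p},\qquad(\Phi')^p+\frac{\lambda_p}{p-1}\Phi^p=1 .
\end{equation}
For $t\le T_p-p^{-2}$ we have $\Phi'(t)^{p-1}=\lambda_p\int_t^{T_p}\Phi^{p-1}\ge\lambda_pp^{-2}\Phi(t)^{p-1}$. The second identity in \eqref{ode} then gives $1\le3p\,\Phi'(t)^{p-1}$. Hence
\begin{equation}\label{linear}
1-o(1)\le\Phi'\le1\qquad\mbox{uniformly on }[0,T_p-p^{-2}].
\end{equation}

We also need a small corrector which is strictly subharmonic near $\Gamma$. Divide $\R^n$ into cubes of side $\ell$, and by (A2) choose in each a point $x_i$ with $\delta(x_i)\ge2\theta\ell$. Let $\zeta(y)=(4n-|y|^2)_+^q$, so that
\[
\Delta\zeta=2q(4n-|y|^2)_+^{q-2}\big(2(q-1)|y|^2-n(4n-|y|^2)\big).
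\]
Fix $q\ge5$ with $2(q-1)\theta^2\ge4n^2+1$. Then $\Delta\zeta\ge0$ for $|y|\ge\theta$, and $\Delta\zeta\ge1$ for $\theta\le|y|\le\sqrt n$. Therefore $\chi(x)=\ell^D\sum_i\zeta((x-x_i)/\ell)$ satisfies
\begin{equation}\label{chi}
|\nabla^j\chi|\le C\ell^{D-j}\quad(0\le j\le4),\qquad\Delta\chi\ge\ell^{D-2}\quad\mbox{on }\{\delta\le\theta\ell\}.
\end{equation}

Let $r(x)=\tilde\delta(x,\ell)$, which is comparable to $\delta(x)+\ell$. For a small parameter $\mu>0$ we introduce three functions of $x$,
\[
\psi=\mu^4F(\cdot,\ell)+\mu^2\chi,\qquad b=\frac{\mu^2\Delta\chi}{p-1},\qquad\eta=\mu^3r^s,
\]
and we set
\[
\tau(x,z)=1-|z|+b(x)\Big(\frac{z^2}2-\frac{|z|^3}6\Big)-\eta(x)\big(1+|z|+z^2\big),\qquad W=e^{-\psi}\,\Phi(\tau).
\]
The term $F$ produces the decay along $\Gamma$, and $\eta$ provides the concavity which absorbs the errors. The term $b$ keeps $\tau$ positive where $\Dom$ is close to the faces of the slab. Its contribution to the equation is cancelled by that of $\chi$.

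\begin{lemma}\label{barrier}
Let $0<\sigma<1$ and $E_\sigma=\barom\cap\{|x|\ge\sigma\}$. There is $\mu>0$ such that, for all large $p$, the following hold on $E_\sigma$:
\begin{enumerate}
\item $0<\tau\le T_p-p^{-2}$ and $\tau\ge(1-o(1))\,d$;
\item $\partial_zW<0$ for $z\ge0$, the derivative at $z=0$ being taken from the right;
\item $-\Delta_pW>\lambda_pW^{p-1}$ for $z\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we take $z\ge0$. We choose first $\mu$ small and then $p$ large. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\sigma$, $\mu$ or $p$, while $o(1)$ tends to zero uniformly as $p\to\infty$ for fixed $\mu$. On $\barom$ we have $c\ell\le r\le C$ and
\begin{equation}\label{sizes}
|\nabla^jb|\le C\mu^2\ell^{s-j},\qquad|\nabla^j\eta|\le C\mu^3r^{s-j}\qquad(0\le j\le2).
\end{equation}
In particular $b=o(1)$ and $b=O(\eta/\mu)$. Moreover
\begin{equation}\label{tauz}
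-\tau_z=1-b\Big(z-\frac{z^2}2\Big)+\eta(1+2z)\in[1-o(1),2],\qquad\tau_{zz}=b(1-z)-2\eta .
\end{equation}

\emph{Step 1: the range of $\tau$.} By \eqref{tauz}, Lemma \ref{eigen} and $p^{-2}=o(\ell^s)$,
\[
\tau\le\tau(x,0)=1-\eta\le1-c\mu^3\ell^s\le T_p-p^{-2}.
\]
At $z=h(x)$ we have $\tau\ge V/2+b\,(h^2/2-h^3/6)-3\eta$. If $\delta(x)\ge\theta\ell$, then $V\ge c\sigma^2r^s$ and $|b|+3\eta\le C\mu^2r^s$. If $\delta(x)\le\theta\ell$, then $h^2/2-h^3/6\ge1/10$ and $\eta\le C\mu^3\ell^s$, while $b\ge\mu^2\ell^s$ by \eqref{chi}. In both cases $\tau(x,h(x))>0$ when $\mu$ is small in terms of $\sigma$. Integrating \eqref{tauz} gives $\tau>(1-o(1))(h-z)$, and (1) follows. Thus $W$ is well defined, positive and $C^2$ for $z\ge0$, and \eqref{linear} and \eqref{tauz} give (2).

\emph{Step 2: the form of the inequality.} We write $\Phi,\Phi',\Phi''$ for the values at $\tau$. Then $e^\psi\nabla W=\Phi'\nabla\tau-\Phi\nabla\psi$ and $e^\psi\nabla^2W=\Phi''\,\nabla\tau\otimes\nabla\tau+H$, where
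\[
H=\Phi'\big(\nabla^2\tau-\nabla\tau\otimes\nabla\psi-\nabla\psi\otimes\nabla\tau\big)+\Phi\big(\nabla\psi\otimes\nabla\psi-\nabla^2\psi\big).
\]
Let $\mathbf n=\nabla W/|\nabla W|$ and $\mathbf A=\frac1{p-1}{\rm Id}+\frac{p-2}{p-1}\,\mathbf n\otimes\mathbf n$. We have $\Delta_pW=(p-1)|\nabla W|^{p-2}\tr(\mathbf A\nabla^2W)$ and $\mathbf A\ge\mathbf n\otimes\mathbf n$. So (3) will follow from
\begin{equation}\label{goal}
-\Phi''\,(\mathbf n\cdot\nabla\tau)^2-\tr(\mathbf AH)>\frac{\lambda_p}{p-1}\,\Phi\,\Big(\frac W{|\nabla W|}\Big)^{p-2}.
\end{equation}

\emph{Step 3: we show that $\tr(\mathbf AH)\le-\eta$.} Put $\eps=\mu^2r^{D-1}$, so that $\eps^2=\mu\eta$. By \eqref{whitney}, \eqref{chi}, \eqref{sizes} and $D>2$,
\[
|\nabla\psi|+|\nabla_x\tau|+|\nabla_x\tau_z|\le C\eps,\qquad|\nabla^2\psi|\le C,\qquad|\nabla_x^2\tau|\le Cr^{s-2}.
\]
Hence $\mathbf n=(O(\eps),-1+O(\eps^2))$. The matrix $H$ is bounded, and the blocks of $\mathbf A$ and $H$ are
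\begin{align*}
\mathbf A_{zz}&=1+O(\eps^2),&\mathbf A_{xz}&=O(\eps),&\mathbf A_{xx}&=\tfrac1{p-1}{\rm Id}+O(\eps^2),\\
H_{zz}&=\Phi'\tau_{zz},&H_{xz}&=O(\eps),&H_{xx}&=\Phi'\nabla_x^2\tau-\Phi\nabla_x^2\psi+O(\eps^2).
\end{align*}
Therefore
\[
\tr(\mathbf AH)=\Phi'\big(b(1-z)-2\eta\big)+\frac{\Phi'\Delta_x\tau-\Phi\,\Delta\psi}{p-1}+O(\mu\eta).
\]
Since $1/p=\ell^D$ and $\ell\le Cr$,
\[
\frac{\Delta\psi}{p-1}=b+O(\mu^4r^{D-2}\ell^D)=b+O(\mu\eta),\qquad
\frac{\Delta_x\tau}{p-1}=O(\ell^{D-2}r^s)=o(1)\,\eta .
\]
By \eqref{linear}, $(1-z)\Phi'-\Phi=1-z-\tau+o(1)=O(\mu^3)+o(1)$. Recalling that $b=O(\eta/\mu)$, we conclude that
\[
\tr(\mathbf AH)=\big(-2+O(\mu)+o(1)\big)\eta\le-\eta .
\]

\emph{Step 4: proof of \eqref{goal}.} We have $W/|\nabla W|\le\Phi/(\Phi'|\tau_z|)$ and $\mathbf n\cdot\nabla\tau=|\tau_z|+O(\mu\eta)$. Choose $c_1>0$ such that $c_1\mu|b|\le\eta/2$.

If $z\le c_1\mu$, then \eqref{tauz} gives $|\tau_z|\ge1+\eta/2$, and so $\mathbf n\cdot\nabla\tau\ge1$. By \eqref{ode} the right-hand side of \eqref{goal} is at most $-\Phi''$, while the left-hand side is at least $-\Phi''+\eta$.

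If $z\ge c_1\mu$, then $W/|\nabla W|\le1-c_1\mu+o(1)$. As $\lambda_p/(p-1)$ is bounded, the right-hand side of \eqref{goal} is exponentially small in $p$. The left-hand side is at least $\eta\ge c\mu^3p^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{decay}]
Let $0<\sigma<|a|$, take $\mu$ and $W$ from Lemma \ref{barrier}, and let $m_p=\max_{E_\sigma}u_p/W>0$. The maximum is attained at a point $(x,z)\in\Omega$. Suppose that $|x|>\sigma$, so that $m_pW$ touches $u_p$ from above at an interior point of $E_\sigma$. Recall that $u_p\in C^1(\Omega)$ and that $u_p$ is smooth where its gradient does not vanish (by \cite{To} and classical elliptic regularity).

The case $z=0$ is excluded by the corner which $W$ has there. If $z\ne0$, then $\nabla u_p=m_p\nabla W\ne0$ and $\nabla^2u_p\le m_p\nabla^2W$ at this point. Hence
\[
\lambda_pu_p^{p-1}=-\Delta_pu_p\ge-\Delta_p(m_pW)>\lambda_p(m_pW)^{p-1}=\lambda_pu_p^{p-1},
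\]
which is absurd. So $|x|=\sigma$.

On $\{|x|=\sigma\}$, \eqref{whitney} and \eqref{chi} give $\psi\le C\mu^4\sigma^D+o(1)$. Lemmas \ref{bdry} and \ref{barrier}, together with \eqref{linear}, give $u_p\le(1+o(1))\Phi(\tau)$. Thus $m_p\le\exp(C\mu^4\sigma^D)+o(1)$. Since $W(a,0)\le e^{-\psi(a)}$ and $\psi(a)\to\mu^4g(a)$, we obtain
\[
\limsup_{p\to\infty}u_p(a,0)\le\exp\big(-\mu^4(g(a)-C\sigma^D)\big).
\]
The constant $C$ does not depend on $\sigma$, so we may choose $\sigma$ with $C\sigma^D<g(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
Take $s=2N-5+\alpha$. Then $D=1+s/2$ satisfies $2<D<n$. By a theorem of Assouad \cite[\S4]{As}, for $1<D<n$ there is $\gamma:[0,1]\to\R^n$ with
\[
c|t-t'|\le|\gamma(t)-\gamma(t')|^D\le C|t-t'| .
\]
After a similarity, $\gamma(0)=0$ and $\Gamma=\gamma([0,1])$ lies in the unit ball. Then (A1) holds with $g=\gamma^{-1}$.

To check (A2), note that a cube of side $\ell$ contains at least $c\theta^{-n}$ points at mutual distances at least $5\theta\ell$. If all of them were within $2\theta\ell$ of $\Gamma$, the parameters of their nearest points on $\Gamma$ would be $c(\theta\ell)^D$-separated and would lie in an interval of length $C\ell^D$. This would give $\theta^{-n}\le C\theta^{-D}$, which is false for small $\theta$.

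The domain \eqref{domain} therefore has the stated regularity and satisfies (H) and (1). Every $u_\infty$ has maximum $1$ \cite[Lemma 3.1]{CDJ}, attained only on $M$, so Proposition \ref{decay} gives (2). By \eqref{incl}, every cluster point of $(f_p)_p$ is then the Dirac mass at $0$, which proves (3).
\end{proof}

\begin{remark}
By Theorem \ref{converse} with $g=0$, the domain of Theorem \ref{example} also has a ground state which is maximal on the whole arc. Ground states may thus fail to be proportional even when $M$ is connected, and in this example the $p$-Laplacian never selects one which is constant on $M$.
\end{remark}

\begin{remark}\label{two}
Connectedness cannot be dropped from the last assertion of Theorem \ref{sard} in any dimension $N\ge2$. Take for $\Gamma$ a set of two points, $D=3$, and $\tilde\delta$ equal to the true distance near $\Gamma\times\{0\}$. Then \eqref{domain} is a $C^\infty$ domain whose high ridge has two points, and $\argmax u_\infty=\{0\}$ by Proposition \ref{decay}.
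\end{remark}

\begin{remark}
For $N\ge4$ and without {\rm(H)}, we have not determined the least integer $k$ such that Theorem \ref{sard} holds for all $C^k$ domains. Our results place it between $2N-4$ and $4N(N-1)+1$.
\end{remark}

\end{document}
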